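# THE COEFFICIENTS IN CONDITIONS C† AND C\* FOR VECTOR EQUILIBRIUM-LIKE PROBLEMS, WITH APPLICATIONS TO VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions C† and C\* replace the coefficients $t$ and $1-t$ of Condition C by functions $\alpha(t)$ and $\beta(t)$ that are only required to be positive on $(0,1)$. We ask which pairs can occur. For a nonzero kernel, with no regularity assumed, Condition C† admits exactly the pairs $(ct,1-ct)$, $0<c\le1$. We study Condition C\* on open subsets of $\mathbf R^n$, for kernels that vanish on the diagonal and have a locally Hölder derivative. For nonzero locally Hölder equilibrium-like functions we find all pairs in every dimension. They have the form $\alpha(t)=\prod|\lambda t|^{m_\lambda}$, $\beta(t)=\prod|1-\lambda t|^{m_\lambda}$, where $\lambda$ runs through some of the eigenvalues of the linearized kernel. For $C^\infty$ functions, $\beta$ is a polynomial of odd degree and $-\alpha$ is its leading term. For merely continuous functions, $\beta$ keeps its product form but no longer determines $\alpha$. In the Hölder setting, a pseudoinvex objective that is not locally constant forces $(\alpha,\beta)=((ct)^k,(1-ct)^k)$.

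*2020 Mathematics Subject Classification.* 49J40, 26B25, 39B22, 90C29.

*Key words and phrases.* Vector equilibrium-like problems, Condition C, invex sets, pseudoinvexity, Gołąb–Schinzel equation, linearization.

## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [7], who later related their Minty form to efficient solutions of a vector optimization problem (VOP) [8]. When $y-x$ is replaced by a kernel $\eta(y,x)$, arguments of this kind usually rest on Condition C of Mohan and Neogy [13]. Gang and Liu [6] weakened that condition by allowing arbitrary positive coefficients; see also [1]. Ceng and Yao [3] carried the weakened condition over to equilibrium-like functions in two forms, Conditions C† and C\*. Under the second form they related a perturbed Stampacchia problem to the weak Minty problem [3, Theorem 3.11].

The purpose of this paper is to find out how much freedom these conditions allow. Zălinescu [17] examined the use of Condition C in the literature, and Nishioka [14] gave explicit constructions of kernels. We know of no earlier description of the possible coefficients.

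Let $K\subseteq\mathbf R^n$ be nonempty and *invex* with respect to $\eta:K\times K\to\mathbf R^n$, that is, $x+t\eta(y,x)\in K$ for all $x,y\in K$ and $t\in[0,1]$. The kernel $\eta$ is *skew* if $\eta(y,x)=-\eta(x,y)$. A function $\Phi:\mathcal L(\mathbf R^n,\mathbf R^\ell)\times K\times K\to\mathbf R^\ell$ is *equilibrium-like* if $\Phi(u,x,y)=-\Phi(u,y,x)$. Throughout, $\alpha,\beta:[0,1]\to\mathbf R$ are functions of $t$ alone and are positive on $(0,1)$.

**Condition C\*** (see [3]). For all $u$, all $x,y\in K$ and all $t\in[0,1]$,
$$\Phi(u,x+t\eta(y,x),x)=-\alpha(t)\Phi(u,x,y),\qquad \Phi(u,x+t\eta(y,x),y)=\beta(t)\Phi(u,x,y).$$

**Condition C†** (see [3, 6]). Condition C\* holds for a scalar equilibrium-like function and, for all $x,y\in K$ and $t\in[0,1]$,
$$\eta(x,x+t\eta(y,x))=-\alpha(t)\eta(y,x),\qquad \eta(y,x+t\eta(y,x))=\beta(t)\eta(y,x).\tag{1.1}$$

Condition C is Condition C† with $(\alpha,\beta)=(t,1-t)$. We consider the following problems.

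**Problem (I).** Find all pairs $(\alpha,\beta)$ for which Condition C† holds with some $\eta\not\equiv0$.

**Problem (II).** Find all pairs $(\alpha,\beta)$ for which Condition C\* holds in $\mathbf R^n$ with some equilibrium-like $\Phi\not\equiv0$.

Problem (I) is solved in Section 2 without any regularity assumption. Problem (II) has a much richer answer. For example, let $P$ permute the coordinates of $\mathbf R^3$ cyclically, and put
$$v=y-x,\qquad\eta(y,x)=Pv,\qquad \Phi(u,x,y)=v_1^3+v_2^3+v_3^3-3v_1v_2v_3 .$$
Then $\Phi$ is a circulant determinant, and Condition C\* holds with $(\alpha,\beta)=(t^3,1-t^3)$. In Section 3 we solve Problem (II) for open $K$, for kernels that vanish on the diagonal and have a locally Hölder derivative, and for $\Phi$ in any local Hölder class or in $C^\infty$. We also show that the answer changes when $\Phi$ is merely continuous. Section 4 contains the applications to VOPs.

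**Definition 1.1.** A *spectral datum* is a finite set $\Lambda\subset\mathbf C\setminus(\{0\}\cup(1,\infty))$, closed under conjugation, together with weights $m_\lambda=m_{\bar\lambda}>0$. We put
$$\alpha_\Lambda(t)=\prod_{\lambda\in\Lambda}|\lambda t|^{m_\lambda},\qquad \beta_\Lambda(t)=\prod_{\lambda\in\Lambda}|1-\lambda t|^{m_\lambda},$$
where an empty product equals $1$. We write $d_\lambda=1$ for real $\lambda$ and $d_\lambda=2$ otherwise.

Since $\beta_\Lambda'/\beta_\Lambda=-\sum m_\lambda\lambda/(1-\lambda t)$, the function $\beta_\Lambda$ determines the datum.

Next we prepare two lemmas, using the holomorphic functional calculus for matrices [10]. Let $P$ be a real $n\times n$ matrix, and let $\Sigma$ consist of its eigenvalues and $0$. Put
$$\mathcal A=\{s(P):s\in\mathbf R[z],\ s(0)=0\}.$$
Let $\mathcal G$ be the set of functions $g$, holomorphic on a possibly disconnected neighborhood of $\Sigma$, such that
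$$g(\bar z)=\overline{g(z)},\qquad g(0)=1,\qquad g\neq0\ \text{on }\Sigma,\qquad g>0\ \text{on }\Sigma\cap\mathbf R.$$
Such a $g$ has a holomorphic logarithm near $\Sigma$ that commutes with conjugation and vanishes at $0$. By Hermite interpolation, $g(P)=e^{s(P)}$, where $s$ is a real polynomial with $s(0)=0$ and $e^s=g$ on $\Sigma$.

We denote by $E_\lambda$ the real spectral projection belonging to $\{\lambda,\bar\lambda\}$, and by $E$ the spectral projection belonging to all nonzero eigenvalues. We put $V_1=E\mathbf R^n$ and $V_0=\ker E$. Then $P$ is invertible on $V_1$, and $P^n=0$ on $V_0$.

**Lemma 1.2.** *Every matrix $e^S$ with $S\in\mathcal A$, and hence every $g(P)$ with $g\in\mathcal G$, is a finite product of matrices $(I-tP)^{\pm1}$ with $t\in(0,1)$ and $I-tP$ invertible.*

*Proof.* For small $t>0$ let $C(t)=\log(I-tP)=-\sum_{j\ge1}t^jP^j/j\in\mathcal A$. A linear functional that vanishes on all $C'(t)$ vanishes on all $P^j$, $j\geq1$. Hence some vectors $C'(t_1),\dots,C'(t_d)$ form a basis of $\mathcal A$. Apply the inverse function theorem to $(s_1,\dots,s_d)\mapsto\sum C(s_i)$. It shows that the additive group generated by the $C(t)$ has an interior point in $\mathcal A$, so this group is $\mathcal A$. Since $\mathcal A$ is commutative, exponentiation gives the claim. $\square$

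The next lemma is a version of the familiar correspondence between relative invariants and characters; compare [15].

**Lemma 1.3.** *Let $\beta$ be continuous on $[0,1]$, and let $q:\mathbf R^n\to\mathbf R$ be nonzero with $|q(v)|\le C(1+|v|)^N$. Suppose that $q(v-tPv)=\beta(t)q(v)$ for all $v$ and all $t\in(0,1)$ for which $I-tP$ is invertible. Then $\beta=\beta_\Lambda$ for a spectral datum $\Lambda$ consisting of eigenvalues of $P$, and*
$$q(g(P)v)=\prod_{\lambda\in\Lambda}|g(\lambda)|^{m_\lambda}\,q(v)\qquad(g\in\mathcal G,\ v\in\mathbf R^n).\tag{1.2}$$

*Proof.* By Lemma 1.2, $q(e^Sv)=e^{\chi(S)}q(v)$ for some function $\chi:\mathcal A\to\mathbf R$. This function is additive, and it is bounded above near $0$ because $q$ is locally bounded. Hence it is linear.

Suppose that all eigenvalues of $S$ have nonnegative real parts. Then $\|e^{-\tau S}\|$ grows at most polynomially as $\tau\to\infty$. So does $e^{-\tau\chi(S)}$, and therefore $\chi(S)\ge0$. In particular $\chi(S)=0$ if all eigenvalues of $S$ lie on the imaginary axis.

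The map $s(P)\mapsto(\operatorname{Re}s(\lambda))_{\lambda\in\Sigma\setminus\{0\}}$ sends $\mathcal A$ onto the real families that are symmetric under conjugation. It follows that
$$\chi(s(P))=\sum_{\lambda\in\Sigma\setminus\{0\}} m_\lambda\operatorname{Re}s(\lambda),\qquad m_\lambda=m_{\bar\lambda}\ge0 .$$
With $\Lambda=\{\lambda:m_\lambda>0\}$ this is (1.2). The choice $g(z)=(1-tz)^2$ gives $\beta(t)=\prod|1-\lambda t|^{m_\lambda}$ for all but finitely many $t\in[0,1]$, and then for all $t$ by continuity. Since $\beta>0$ on $(0,1)$, the set $\Lambda$ misses $(1,\infty)$. $\square$

## 2. Classification result for Condition C†

**Theorem 2.1.** *If $\eta\not\equiv0$ satisfies (1.1), then there is $c\in(0,1]$ such that*
$$\alpha(t)=ct,\qquad\beta(t)=1-ct\qquad(t\in[0,1]).$$
*Conversely, each of these pairs occurs in Condition C† on every convex set, with $\eta(y,x)=c(y-x)$ and the scalar function $\langle u,y-x\rangle$.*

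*Proof.* The converse is immediate, so assume (1.1).

At $t=0$ we have $\eta(x,x)=-\alpha(0)\eta(y,x)$ for all $x,y$. If $\eta(x,x)\ne0$ for some $x$, then $\alpha(0)=-1$, and $\eta$ does not depend on its first argument. Then (1.1) gives $-\alpha(1/2)=\beta(1/2)$, which is impossible. Thus $\eta$ vanishes on the diagonal.

Fix $x,y$ with $v=\eta(y,x)\ne0$. Then $\alpha(0)=0$ and $\beta(0)=1$. The points $z_t=x+tv$ satisfy $\eta(y,z_t)=\beta(t)v$ and $\eta(x,z_t)=-\alpha(t)v$. Applying the second identity in (1.1) to these two pairs, we get
$$\beta(t+s\beta(t))=\beta(s)\beta(t),\tag{2.1}$$
$$\alpha(t-s\alpha(t))=\beta(s)\alpha(t),\tag{2.2}$$
whenever $s$, $t$ and the argument on the left belong to $[0,1]$.

*Step 1: a bound.* Let $s,t\in(0,1)$. Then $t-s\alpha(t)>0$. Otherwise $t=s'\alpha(t)$ for some $s'\in(0,s]$, and (2.2) gives $0=\beta(s')\alpha(t)>0$. Hence the sequence $t_0=t$, $t_{j+1}=t_j-s\alpha(t_j)$ stays positive, and $\alpha(t_j)=\beta(s)^j\alpha(t)$. Summing its steps, we obtain
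$$\beta(s)<1,\qquad \frac{\alpha(t)}t\le\frac{1-\beta(s)}s\qquad(s,t\in(0,1)).\tag{2.3}$$
By (2.1) and (2.3),
$$\beta(t'')<\beta(t')\quad\text{if }0<t'<t''<1\text{ and }t''-t'<\beta(t').\tag{2.4}$$

*Step 2: $\beta$ is affine.* The graph of $\beta$ over $(0,1)$ is uncountable, so it has a nonisolated point. Thus there are $a_j<b_j$ in $(0,1)$ with $b_j-a_j\to0$ such that $\beta(a_j)$ and $\beta(b_j)$ have the same positive limit. Put $s_j=(b_j-a_j)/\beta(a_j)$. Then $s_j\to0$, and $\beta(s_j)\to1$ by (2.1).

Fix $t\in(0,1)$. The numbers $t+s_j\beta(t)$ and $s_j+t\beta(s_j)$ both tend to $t$. For large $j$, the function $\beta$ takes the same value $\beta(s_j)\beta(t)$ at both, and this value tends to $\beta(t)>0$. By (2.4) the two numbers coincide for large $j$, that is,
$$\frac{1-\beta(t)}t=\frac{1-\beta(s_j)}{s_j}.$$
Hence $\beta(t)=1-ct$ on $[0,1)$ for a constant $c$, and $0<c\le1$.

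If $c<1$, then (2.1) with $t=1/2$ and $s=1/(2-c)$ gives $\beta(1)=1-c$. If $c=1$, then (2.1) with $t=1/2$ and $s=1$ gives $\beta(1)=0$.

*Step 3: $\alpha$ is linear.* By (2.2), $\alpha$ is affine with slope $c$ on a nondegenerate interval $J\subset(0,1/2]$. For $t\in J$ put $t'=t-\alpha(t)/2\in(0,1/2)$. The first identity in (1.1), applied to the pair $(x,z_t)$, gives
$$\eta(z_t,z_{t'})=\alpha(1/2)\alpha(t)v=\rho\,\eta(y,z_{t'}),\qquad \rho=\frac{\alpha(1/2)\alpha(t)}{\beta(t')} .$$
The number $\rho$ is continuous and strictly increasing in $t\in J$, and $0<\rho<1$ by (2.3). For $\sigma\in[0,1]$ consider the point
$$w=z_{t'}+\sigma\eta(z_t,z_{t'})=z_{t'}+\rho\sigma\eta(y,z_{t'}).$$
Computing $\eta(z_{t'},w)$ from each of these expressions gives $\alpha(\rho\sigma)=\rho\alpha(\sigma)$. Since $\rho$ ranges over an interval, $\alpha(\sigma)/\sigma$ is locally constant on $(0,1]$, and hence constant. Its value is the slope $c$ of $\alpha$ on $J$. $\square$

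**Remark 2.2.** It is observed in [3, Remark 3.5] that Condition C† is weaker than Condition C. Theorem 2.1 shows that the additional freedom in the coefficients is a single number. The theorem also covers Condition C\* for $\Phi(u,x,y)=\langle u,\eta(y,x)\rangle$, which is equivalent to (1.1).

Equation (2.1) is a restricted form of the Gołąb–Schinzel equation. The interchange of $s$ and $t$ in Step 2 is the classical device for that equation; see [2, 9].

## 3. Classification results for Condition C\*

In this section $K\subseteq\mathbf R^n$ is open. Regularity of $\Phi$ always refers to the functions $\Phi(u,\cdot,\cdot)$; nothing is assumed about the dependence on $u$.

**Definition 3.1.** The kernel $\eta$ is *regular* if $\eta(x,x)=0$ for all $x\in K$ and $\eta$ has a locally Hölder continuous derivative on $K\times K$. We write $P(x)$ for the derivative of $y\mapsto\eta(y,x)$ at $y=x$.

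Every skew $C^2$ kernel is regular. The matrices $P(x)$ may be singular.

Let $\eta$ be regular, and let $\Phi\not\equiv0$ be a continuous equilibrium-like function satisfying Condition C\*. Fix $u$, a component $\phi$ of $\Phi(u,\cdot,\cdot)$, and a point $x_0$ with $\phi(x_0,\cdot)\not\equiv0$. Condition C\* shows that $\alpha$ and $\beta$ are continuous, with $\alpha(0)=0$ and $\beta(0)=1$.

We translate $x_0$ to $0$ and put $P=P(0)$. Near the origin of $\mathbf R^n\times\mathbf R^n$ define
$$\pi(x,v)=\phi(x,x+v),\qquad A_t(x,v)=(x,\ t\eta(x+v,x)),\qquad B_t(x,v)=(x,\ v+t\eta(x,x+v)).$$
Condition C\* and the antisymmetry of $\phi$ give
$$\pi\circ A_t=\alpha(t)\pi,\qquad\pi\circ B_t=\beta(t)\pi,\qquad\pi(x,v)=-\pi(x+v,-v).\tag{3.1}$$
Since $\eta$ vanishes on the diagonal, $A_t$ and $B_t$ fix the points $(x,0)$, and
$$DA_t(0)(x,v)=(x,tPv),\qquad DB_t(0)(x,v)=(x,v-tPv).\tag{3.2}$$

**Lemma 3.2.** *There are $N>0$, $c_0>0$ and nonzero vectors $v_j\to0$ with $|\pi(0,v_j)|\ge c_0|v_j|^N$.*

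*Proof.* Choose $y$ with $\phi(0,y)\ne0$, and a ball about $0$ of radius at most $1$ on which $\eta(\cdot,0)$ is Lipschitz. Take $t\in(0,1)$ so small that $v_0=t\eta(y,0)$ lies in this ball and $|t\eta(v,0)|\le|v|/2$ on it. Put $v_{j+1}=t\eta(v_j,0)$. Then $|v_j|\le2^{-j}$ and $\pi(0,v_j)=\alpha(t)^{j+1}\phi(0,y)$. Any $N>0$ with $2^{-N}\le\alpha(t)$ will do. $\square$

The main step is to show that $\phi$ has a nonzero homogeneous leading term at $(0,0)$, although $\phi$ need not be differentiable. We combine the two identities of Condition C\* into one map that doubles $V_1$ and collapses $V_0$ to first order. We then use the limit of Koenigs [12] and the attraction to an unstable manifold [11], giving the estimates in full.

**Proposition 3.3.** *Suppose that $\phi$ is locally Hölder continuous or that $P$ is invertible. Then there are $\theta>0$ and a continuous odd function $p\not\equiv0$ on $\mathbf R^n$, with $p=p\circ E$, such that:*

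(i) *$\theta^j\pi(2^{-j}x,2^{-j}v)\to p(v)$ locally uniformly in $(x,v)$;*

(ii) *$p(2v)=\theta p(v)$, $\ p(tPv)=\alpha(t)p(v)$ and $\ p(v-tPv)=\beta(t)p(v)$ for all $v$ and all $t\in[0,1]$;*

(iii) *$p(w)=\pi(0,\kappa(w))$ for small $w\in V_1$, where $\kappa$ is Lipschitz and $\kappa(w)=w+o(|w|)$.*

*Proof.* We use a norm on $\mathbf R^n$ with $|v|=\max\{|Ev|,|v-Ev|\}$, and put $\|(x,v)\|=\max\{|x|,|v|\}$.

*Step 1: the map $H$.* Let $g\in\mathcal G$ equal $2(z/2)^{-2n}$ near the nonzero eigenvalues and $1$ near $0$. Then $g(P)(P/2)^{2n}=2E$. By Lemma 1.2, $g(P)=\prod_{i=1}^r(I-t_iP)^{\epsilon_i}$ with $\epsilon_i=\pm1$. Each $B_{t_i}$ is a local diffeomorphism, so we may define
$$H=B_{t_1}^{\epsilon_1}\circ\cdots\circ B_{t_r}^{\epsilon_r}\circ A_{1/2}^{2n}$$
near the origin. This map preserves the first coordinate and fixes $0$. By (3.1) and (3.2), there are $\theta,C>0$ and $\gamma\in(0,1]$ such that, near the origin,
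$$\pi\circ H=\theta\pi,\qquad\|DH(z)-L\|\le C\|z\|^\gamma,\qquad\text{where }L(x,v)=(x,2Ev).\tag{3.3}$$

*Step 2: convergence.* Put $C_1=C/(1-2^{-\gamma})$. Take $\delta>0$ so small that $C_1\delta^\gamma\le1$ and (3.3) holds for $\|z\|\le2\delta$. We claim that $H^j$ is defined for $\|z\|\le2^{-j}\delta$, and that there
$$\|DH^j(z)-L^j\|\le C_12^j(2^j\|z\|)^\gamma.\tag{3.4}$$
Since $\|L\|\le2$, this implies $\|H^j(z)\|\le2^{j+1}\|z\|$.

Suppose the claim holds for all indices below $j$. Then $DH^j(z)$ is a product of $j$ matrices $L+R_i$, $0\le i<j$, with $\|R_i\|\le C(2^{i+1}\|z\|)^\gamma$. Hence
$$\|DH^j(z)-L^j\|\le2^j\Big(\exp\big(\tfrac12C_1(2^j\|z\|)^\gamma\big)-1\Big),$$
and (3.4) follows.

For $\|z\|\le\delta$ put $\Psi_j(z)=H^j(2^{-j}z)$. By (3.4), these maps are $2$-Lipschitz and
$$\|D\Psi_j(z)-2^{-j}L^j\|\le C_1\|z\|^\gamma.\tag{3.5}$$
Let $z=(x,v)$ with $\|z\|\le\delta/2$, and let $i\ge1$. Then $\Psi_{l+i}(z)=\Psi_l\big(2^l\Psi_i(2^{-l}z)\big)$. By (3.5), the inner argument differs from $(2^{-i}x,Ev)$ by at most $2^{-l\gamma}\delta$. Therefore
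$$\|\Psi_{l+i}(z)-\Psi_l(0,Ev)\|\le2\delta\,(2^{-i}+2^{-l\gamma}).$$
So $\Psi_j$ converges uniformly for $\|z\|\le\delta/2$, and the limit has the form $(0,\kappa(Ev))$.

We have $\kappa(0)=0$. By (3.5), $\kappa-\mathrm{id}$ is $C_1\rho^\gamma$-Lipschitz on the ball of radius $\rho\le\delta/2$ in $V_1$. Write $H(0,v)=(0,h(v))$. From $H\circ\Psi_j(z)=\Psi_{j+1}(2z)$ we get
$$h(\kappa(w))=\kappa(2w)\qquad\text{for small }w\in V_1.\tag{3.6}$$

Now $\theta^j\pi(2^{-j}z)=\pi(\Psi_j(z))$ converges uniformly near $0$ to $\pi(0,\kappa(Ev))$. Shifting the index $j$ extends the convergence to all bounded sets. This defines a continuous function $p=p\circ E$ satisfying (i), (iii) and $p(2v)=\theta p(v)$. Passing to the limit in (3.1), with the help of (3.2), gives the rest of (ii) and shows that $p$ is odd.

*Step 3: $p\not\equiv0$.* The map $E\kappa$ is a small Lipschitz perturbation of the identity of $V_1$ near $0$, so it has a Lipschitz local inverse. For small $v\in\mathbf R^n$ put
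$$v^*=\kappa\big((E\kappa)^{-1}(Ev)\big),\qquad d(v)=|v-v^*|.$$
The maps $v\mapsto v^*$ and $d$ are Lipschitz, $0^*=0$, and $v-v^*\in V_0$. Moreover $d(\kappa(w))=0$ for small $w$, so $d(h(v^*))=0$ by (3.6). Since $Dh(0)=2E$ annihilates $v-v^*$, it follows from (3.3) that, for small $\rho$,
$$d(h(v))\le C_2|h(v)-h(v^*)|\le C_3\rho^\gamma d(v)\qquad(|v|\le\rho),\tag{3.7}$$
where $C_2$ and $C_3$ do not depend on $\rho$.

Suppose that $p\equiv0$. By (iii), $\pi(0,v^*)=0$ for all small $v$. If $P$ is invertible, then $v^*=v$, and this contradicts Lemma 3.2.

If $\phi$ is Hölder continuous with exponent $\nu$ near $(0,0)$, then $|\pi(0,v)|\le C_4d(v)^\nu$ for small $v$. Take $N$ from Lemma 3.2, and fix $\rho$ so small that $(C_3\rho^\gamma)^\nu\le2^{-N-1}\theta$. For $0<|v|\le\rho/2$, let $j$ be the largest integer with $2^{j+1}|v|\le\rho$. Then $|h^i(v)|\le\rho$ for $i\le j$, and (3.7) gives
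$$\theta^j|\pi(0,v)|=|\pi(0,h^j(v))|\le C_4\,\theta^j\,2^{-j(N+1)}d(v)^\nu .$$
Since $2^{-j}<4|v|/\rho$, we obtain $\pi(0,v)=O(|v|^{N+1})$. This again contradicts Lemma 3.2. $\square$

**Theorem 3.4.** *Let $n,\ell\ge1$ and $0<\nu\le1$. The following statements are equivalent.*

(a) *Condition C\* holds with the pair $(\alpha,\beta)$ for some open invex set $K\subseteq\mathbf R^n$, some regular kernel $\eta$, and some nonzero equilibrium-like function $\Phi$ that is locally Hölder continuous with exponent $\nu$.*

(b) *$(\alpha,\beta)=(\alpha_\Lambda,\beta_\Lambda)$ for a spectral datum with*
$$|\Lambda|\le n,\qquad\Lambda\cap(0,1]\ne\emptyset,\qquad d_\lambda m_\lambda\ge\nu\quad(\lambda\in\Lambda).$$

*If* (a) *holds, then $\Lambda$ consists of eigenvalues of $P(x_0)$ at every point $x_0$ where $\Phi(\cdot,x_0,\cdot)\not\equiv0$. If* (b) *holds, then in* (a) *one may take $K=\mathbf R^n$ and $\eta(y,x)=P(y-x)$ with $P$ invertible.*

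*If $\Phi$ in* (a) *is only continuous, but $P(x_0)$ is invertible at one such point $x_0$, then* (b) *still holds, apart from the bound $d_\lambda m_\lambda\ge\nu$.*

*Proof.* (a) $\Rightarrow$ (b). Take $p$ from Proposition 3.3. It is continuous and $p(2v)=\theta p(v)$, so it has polynomial growth. Lemma 1.3 with $q=p$ gives $\beta=\beta_\Lambda$ and (1.2), where $\Lambda$ consists of eigenvalues of $P$.

For $t\in(0,1)$, let $g$ equal $(tz)^2$ near the nonzero eigenvalues and $1$ near $0$. Since $p=p\circ E$,
$$\alpha(t)^2p(v)=p((tP)^2v)=p(g(P)v)=\alpha_\Lambda(t)^2p(v).$$
Thus $\alpha=\alpha_\Lambda$ on $[0,1]$, by continuity. In particular $\alpha(1)>0$. The same argument with $g=2$ near the nonzero eigenvalues gives
$$\theta=2^k,\qquad k=\sum_{\lambda\in\Lambda}m_\lambda.\tag{3.8}$$

Let $\lambda\ne0$ be an eigenvalue, and put $m_\lambda=0$ if $\lambda\notin\Lambda$. Taking $g=\tau\in(0,1)$ near $\{\lambda,\bar\lambda\}$ and $g=1$ elsewhere, we get
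$$p(v-E_\lambda v+\tau E_\lambda v)=\tau^{d_\lambda m_\lambda}p(v).\tag{3.9}$$
Letting $\tau\to0$ yields
$$p(v-E_\lambda v)=0\quad(\lambda\in\Lambda),\qquad\qquad p(v-E_\lambda v)=p(v)\quad(\lambda\notin\Lambda).\tag{3.10}$$
By Proposition 3.3(iii), $p$ is Hölder continuous with exponent $\nu$ near $0$. Applying (3.9) and (3.10) to a small $v$ with $p(v)\ne0$, we obtain $d_\lambda m_\lambda\ge\nu$ for $\lambda\in\Lambda$. Apart from Proposition 3.3, this is the only use of Hölder continuity.

Suppose now that $\Lambda$ contains no positive number. By (3.10) there is $v\in V_1$ with $p(v)\neq0$ and $E_\lambda v=0$ for all positive eigenvalues $\lambda$. Let $g$ equal $-z$ near the eigenvalues outside $[0,\infty)$ and $1$ near the other points of $\Sigma$. Then $g\in\mathcal G$ and $g(P)v=-Pv$. By (1.2), $p(-Pv)$ has the sign of $p(v)$. But $p$ is odd, so $p(-Pv)=-\alpha(1)p(v)$, a contradiction. Hence $\Lambda$ contains a positive number, and this number lies in $(0,1]$.

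(b) $\Rightarrow$ (a). Let $\Lambda^+=\{\lambda\in\Lambda:\operatorname{Im}\lambda\ge0\}$. Give $\mathbf R^{|\Lambda|}$ coordinates $v_\lambda$, $\lambda\in\Lambda^+$, which are real for real $\lambda$ and complex otherwise. Let $P$ multiply $v_\lambda$ by $\lambda$, and let it act as the identity on the remaining $n-|\Lambda|$ coordinates of $\mathbf R^n$. Choose $\lambda_1\in\Lambda\cap(0,1]$ and put
$$p_\Lambda(v)=\prod_{\lambda\in\Lambda^+}|v_\lambda|^{d_\lambda m_\lambda},\qquad p(v)=\operatorname{sgn}(v_{\lambda_1})\,p_\Lambda(v).\tag{3.11}$$
The function $p$ is odd and locally Hölder continuous with exponent $\nu$. Since $t\lambda_1\ge0$ and $1-t\lambda_1\ge0$ on $[0,1]$, we have $p(tPv)=\alpha_\Lambda(t)p(v)$ and $p(v-tPv)=\beta_\Lambda(t)p(v)$. Take $\eta(y,x)=P(y-x)$ and $\Phi(u,x,y)=p(y-x)(1,\dots,1)$. $\square$

**Theorem 3.5.** *Condition C\* holds with the pair $(\alpha,\beta)$ for some open invex $K\subseteq\mathbf R^n$, some regular kernel and some nonzero equilibrium-like function of class $C^\infty$ if and only if:*

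(i) *$\beta$ is a polynomial of odd degree $d$, with $\beta(0)=1$ and at most $n$ distinct complex roots;*

(ii) *the leading coefficient $-a$ of $\beta$ is negative, and $\alpha(t)=at^d$.*

*Each such pair is realized by a linear skew kernel and a polynomial $\Phi$.*

*Proof.* Let $\phi$ be of class $C^\infty$. By Lemma 3.2, the Taylor series of $\pi(0,\cdot)$ at $0$ is not zero. Let $T$ be its lowest nonzero homogeneous term, of degree $d$. Then $2^{jd}\pi(0,2^{-j}v)\to T(v)$. Comparing this with Proposition 3.3(i), where $p\not\equiv0$, we get $\theta=2^d$ and $p=T$. Since $p$ is odd, $d$ is odd.

Choose $v$ with $p(v)\ne0$. Then $\alpha(t)=\alpha(1)t^d$ with $\alpha(1)>0$. Moreover $\beta(t)=p(v-tPv)/p(v)$ is a polynomial whose coefficient of $t^d$ is $p(-Pv)/p(v)=-\alpha(1)$. Since $\beta=\beta_\Lambda$, its roots are the numbers $1/\lambda$, $\lambda\in\Lambda$, and there are at most $n$ of them.

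Conversely, write $\beta(t)=\prod_{\lambda\in\Lambda}(1-\lambda t)^{m_\lambda}$ with positive integers $m_\lambda$, so that $\prod\lambda^{m_\lambda}=a$. Use the matrix $P$ of the preceding proof and the odd polynomial
$$p(v)=\prod_{\lambda\in\Lambda\cap\mathbf R}v_\lambda^{m_\lambda}\prod_{\lambda\in\Lambda,\ \operatorname{Im}\lambda>0}|v_\lambda|^{2m_\lambda}.$$
It satisfies $p(tPv)=at^dp(v)$ and $p(v-tPv)=\beta(t)p(v)$. $\square$

**Remark 3.6.** Theorems 2.1 and 3.4 show that Condition C\*, as used in [3, Theorem 3.11], is substantially more general than Condition C†. For regular kernels and locally Hölder $\Phi$, however, $\beta$ determines $\alpha$, and the least dimension in which a pair occurs is exactly $|\Lambda|$. In this class the pair $(t^3,1-t^3)$ first occurs in $\mathbf R^3$, and the pairs $(t^2,1-t)$ and $(t,e^{-t})$ occur in no dimension.

The necessity proofs use only a neighborhood of $(x_0,x_0)$ and one point $y$ with $\phi(x_0,y)\ne0$. They therefore apply also to closed convex sets with nonempty interior.

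The next example shows that Hölder continuity in Theorem 3.4 cannot be replaced by continuity, even when the kernel is skew and of class $C^\infty$.

**Example 3.7.** We construct an odd continuous function $p\not\equiv0$ and an odd $C^\infty$ map $X$ on $\mathbf R^3$ such that
$$p(tX(v))=\frac t6\,p(v),\qquad p(v-tX(v))=p(v)\qquad(t\in[0,1]).\tag{3.12}$$
Then $\eta(y,x)=X(y-x)$ and $\Phi(u,x,y)=p(y-x)$ satisfy Condition C\* with $(\alpha,\beta)=(t/6,1)$.

*Coordinates.* Identify $\mathbf R^3$ with the real polynomials $v(z)$ of degree at most two. Put $s_a(z)=(z-a)^2$ and $\xi(a)=e^{-1/a}$. Let $\Omega$ be the set of all $v$ such that
$$v(a)=\xi(a)\quad\text{and}\quad v'(a)<0\qquad\text{for some }a>0.$$
The set where $v'<0$ is an interval, and $v-\xi$ is strictly decreasing on its positive part. So $a$ is unique. By the implicit function theorem, $\Omega$ is open and $a$ is a smooth function of $v$. Define
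$$b=a-\frac{2\xi(a)}{v'(a)}>a,\qquad r=\frac{\xi(a)}{(b-a)^2},\qquad Q=re^{1/b^2}.$$
The line $v+\mathbf Rs_a$ lies in $\Omega$, and $a,b,r,Q$ are constant on it. If $r',b'>0$, then $r's_{b'}\in\Omega$, because $r'(a-b')^2=\xi(a)$ has a solution $a\in(0,b')$. At this point $b=b'$ and $r=r'$.

*The support.* Put $\mu(b)=1/\log(1/b)$ for $0<b<1$, and
$$S=\{v\in\Omega:\ b\le1/10,\ Q\le2\mu(b)\}.$$
On $S$ we have $e^{1/b^2-1/a}\le Q\le1$, so $a\le b^2\le b/10$. We also have
$$Q\le6\mu(a)\quad\text{on }S.\tag{3.13}$$
Indeed, if $a\ge b^3$, then $\mu(b)\le3\mu(a)$. If $a<b^3$, then $(b-a)^{-2}\le1/a$ and $1/b^2\le1/(10a)$, so $Q\le a^{-1}e^{-0.9/a}\le a\le\mu(a)$.

The sets $S$ and $-S$ are disjoint. Otherwise, let $v$ and $-v$ belong to $S$, with coordinates $a_1,b_1$ and $a_2,b_2$. Then $a_1\ne a_2$, and by symmetry we may assume $a_1<a_2$. Since $v$ is quadratic and $v'(a_2)>0$,
$$\xi(a_2)<v(a_1)-v(a_2)=-\frac{a_2-a_1}2\big(v'(a_1)+v'(a_2)\big)<\frac{a_2\,\xi(a_1)}{b_1-a_1}\le\frac{a_2}{a_1}\xi(a_1).$$
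This is impossible, because $\xi(a)/a$ increases on $(0,1)$.

*The functions.* Choose a smooth $\psi:\mathbf R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On $S$ put
$$p_0=Q\,\psi\big(Q/\mu(b)\big)\,\psi(20b),\qquad X_0=\tfrac16\,p_0\,e^{-1/a^2}s_a,$$
and let both vanish off $S$. They are smooth on $\Omega$, and $p_0\not\equiv0$.

The second identity in (3.12) holds for $(p_0,X_0)$, because $p_0$ is constant on $v+\mathbf Rs_a$. For the first, let $p_0(v)>0$ and $0<t\le1$. At the point $tX_0(v)$, the coordinate $b$ equals $a(v)\le1/100$, and the coordinate $Q$ equals $tp_0(v)/6$. By (3.13) the latter is at most $\mu(a(v))$. So this point lies in $S$, both cutoffs equal $1$ there, and $p_0(tX_0(v))=tp_0(v)/6$.

*Regularity.* On $S$ we have $v'(a)\le-\xi(a)$. Hence, if points of $S$ converge to a point outside $\Omega$, their coordinates $a$ tend to $0$. By (3.13), $p_0$ is continuous on $\mathbf R^3$.

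On $S$, the quantities $|v'(a)-\xi'(a)|^{-1}$, $|v'(a)|^{-1}$, $(b-a)^{-1}$, $b^{-1}$ and $e^{1/b^2}$ are all at most $e^{1/a}$. Repeated differentiation shows that, on bounded subsets of $S$, each derivative of $a$, $b$, $Q$ and $p_0$ is $O(e^{C/a})$, with $C$ depending on the order. Because of the factor $e^{-1/a^2}$, the map $X_0$ and all its derivatives tend to $0$ as $a\to0$. Thus $X_0\in C^\infty(\mathbf R^3)$.

Finally, put $p(v)=p_0(v)-p_0(-v)$ and $X(v)=X_0(v)-X_0(-v)$. Since $S\cap(-S)=\emptyset$, these functions satisfy (3.12).

Continuity alone still determines the form of $\beta$.

**Theorem 3.8.** *Let $K\subseteq\mathbf R^n$ be open and let $\eta$ be regular. If a nonzero continuous equilibrium-like function satisfies Condition C\*, then*
$$\beta=\beta_\Lambda,\qquad\alpha\le\alpha_\Lambda$$
*for a possibly empty spectral datum with $|\Lambda|\le n$. Conversely, for every spectral datum the pair $(t\alpha_\Lambda(t)/6,\ \beta_\Lambda(t))$ occurs on $\mathbf R^{|\Lambda|+3}$, with a continuous equilibrium-like function and a skew $C^\infty$ kernel.*

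*Proof.* We use an upper relaxed limit [5], along scales selected by a standard blow-up device; compare [16]. Fix a small $r_0>0$, and put $M(r)=\max_{|v|\le r}|\pi(0,v)|$ for $0<r\le r_0$. By Lemma 3.2, $M(r)/r^{N+1}$ is unbounded. Let $r_j$ maximize this quotient on $[r_0/j,r_0]$. Then $r_j\to0$, and $M(Rr_j)\le R^{N+1}M(r_j)$ for $1\le R\le r_0/r_j$. Define
$$q(v)=\sup\Big\{\limsup_{j\to\infty}\frac{|\pi(0,r_jv_j)|}{M(r_j)}:\ v_j\to v\Big\}.$$
Then $0\le q(v)\le\max\{1,|v|\}^{N+1}$. By compactness, $q=1$ at some point of the closed unit ball.

It follows from (3.1) and (3.2) that, for $t\in(0,1)$,
$$q(tPv)\ge\alpha(t)q(v),\qquad q(v-tPv)\ge\beta(t)q(v).$$
If $I-tP$ is invertible, the same argument applies to $B_t^{-1}$, so the second relation is an equality. Lemma 1.3 now gives $\beta=\beta_\Lambda$ and (1.2).

Let $g$ equal $(tz)^{-2n}$ near the nonzero eigenvalues and $1$ near $0$. Then $g(P)(tP)^{2n}=E$, and so
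$$q(Ev)\ge\big(\alpha(t)/\alpha_\Lambda(t)\big)^{2n}q(v).$$
Choose $v$ with $q(v)>0$. Then $q(Ev)>0$, and the same inequality with $Ev$ in place of $v$ gives $\alpha(t)\le\alpha_\Lambda(t)$. The endpoints follow by continuity.

For the converse, write $y-x=(v',v'')\in\mathbf R^3\times\mathbf R^{|\Lambda|}$. Take $p$ and $X$ from Example 3.7, and $P$ and $p_\Lambda$ from the proof of Theorem 3.4. Then $\eta(y,x)=(X(v'),Pv'')$ and $\Phi(u,x,y)=p(v')p_\Lambda(v'')(1,\dots,1)$ have the required properties. $\square$

**Remark 3.9.** Theorem 3.8 finds all functions $\beta$ that occur for continuous $\Phi$ in some dimension. It does not find all functions $\alpha$ in that class. We also make no claim about Condition C\* for kernels that are not regular, except in the case covered by Remark 2.2.

## 4. Applications to VOPs

Consider the VOP of minimizing $f=(f_1,\dots,f_\ell)$ over $K$, where each $f_i$ is locally Lipschitz with Clarke subdifferential $\partial^cf_i$ [4]. As in [3], let
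$$\Phi(u,x,y)=\big(\phi_1(u_1,x,y),\dots,\phi_\ell(u_\ell,x,y)\big).$$
The objective $f_i$ is *invex* with respect to $\phi_i$ if $\phi_i(\zeta,x,y)\le f_i(y)-f_i(x)$. It is *pseudoinvex* with respect to $\phi_i$ if $\phi_i(\zeta,x,y)\ge0$ implies $f_i(y)\ge f_i(x)$. Both requirements are imposed for all $x,y\in K$ and $\zeta\in\partial^cf_i(x)$.

**Theorem 4.1.** *Let $K\subseteq\mathbf R^n$ be open and invex with respect to a regular kernel $\eta$. Let $\Phi$ be equilibrium-like, locally Hölder continuous in $(x,y)$, and satisfy Condition C\*. Suppose that some objective $f_i$ is not locally constant.*

(a) *If $f_i$ is pseudoinvex with respect to $\phi_i$, then there are $c\in(0,1]$ and $k>0$ such that $\alpha(t)=(ct)^k$ and $\beta(t)=(1-ct)^k$.*

(b) *If $f_i$ is invex with respect to $\phi_i$, then in addition $k=1$.*

*All the pairs listed in* (a) *and* (b) *occur.*

*Proof.* By Rademacher's theorem, $f_i$ has a nonzero gradient $\zeta$ at some point, which we take to be $0$. Then $\zeta\in\partial^cf_i(0)$. Put $\phi=\phi_i(\zeta,\cdot,\cdot)$.

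(a) Pseudoinvexity gives
$$f_i(v)<f_i(0)\ \Longrightarrow\ \pi(0,v)<0.\tag{4.1}$$
In particular $\phi(0,\cdot)\not\equiv0$, so Proposition 3.3 and the proof of Theorem 3.4 apply at $0$. By (4.1) and Proposition 3.3(i), $p(v)\le0$ whenever $\langle\zeta,v\rangle<0$.

The functional $\langle\zeta,\cdot\rangle$ does not vanish on $V_1$. Otherwise it would be nonzero on $V_0$, and $p=p\circ E$ would give $p\le0$ everywhere. This is impossible for a nonzero odd function.

Let $w\in V_1$ with $\langle\zeta,w\rangle<0$. For large $j$, Proposition 3.3(ii), (iii) and (4.1) give
$$p(w)=\theta^j\pi\big(0,\kappa(2^{-j}w)\big)<0 .$$
By oddness and continuity, $p$ and $\langle\zeta,\cdot\rangle$ have the same sign at every point of $V_1$. Since $p(Pw)=\alpha(1)p(w)$ with $\alpha(1)>0$, there is $c>0$ such that $\langle\zeta,Pw\rangle=c\langle\zeta,w\rangle$ on $V_1$.

Thus $c$ is an eigenvalue of $P$, and $\langle\zeta,E_cw\rangle=\langle\zeta,w\rangle$ on $V_1$. So $p$ does not vanish identically on the range of $E_c$. By (3.10), $\Lambda$ contains no number other than $c$. Theorem 3.4 now gives $\Lambda=\{c\}$ and $c\le1$, and (a) holds with $k=m_c$.

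(b) Invexity implies pseudoinvexity, and it gives $\pi(0,v)\le\langle\zeta,v\rangle+o(|v|)$. By (3.8), $2^{jk}\pi(0,2^{-j}v)\to p(v)$. If $k>1$, the left side tends to $-\infty$ when $\langle\zeta,v\rangle<0$. If $k<1$, then $p\le0$ everywhere. Both are impossible, so $k=1$.

Finally, on $K=\mathbf R^n$ take
$$\eta(y,x)=c(y-x),\qquad\phi_i(\zeta,x,y)=\operatorname{sgn}\langle\zeta,y-x\rangle\,|\langle\zeta,y-x\rangle|^k.$$
Condition C\* holds with the pair $((ct)^k,(1-ct)^k)$. Every convex objective is pseudoinvex with respect to $\phi_i$, and it is invex if $k=1$. $\square$

**Remark 4.2.** For the cone $\mathbf R^\ell_+$, the Minty problems and the perturbed Stampacchia problem of [3, Section 3] depend only on the signs of the functions $\phi_j$. So does pseudoinvexity. Under the hypotheses of Theorem 4.1(a), replace every $\phi_j$ by $\operatorname{sgn}(\phi_j)|\phi_j|^{1/k}$. This changes none of these problems, and the new function satisfies Condition C\* with the pair $(ct,1-ct)$. In this setting, therefore, one pseudoinvex objective that is not locally constant reduces the coefficients of Condition C\* to those of Condition C†.
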